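# EXACT MEAN INTEGRATED SQUARED ERROR BY EXTRAPOLATION IN THE VARIANCE

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of Marron and Wand's formula for the mean integrated squared error (MISE) of a kernel density estimator. The setting is theirs: an independent sample from a finite univariate normal mixture, any window width, and a Gaussian-based kernel of any even order. The proof computes a single expected integral, which involves only the ordinary Gaussian kernel. The formula for each kernel order is then a Taylor polynomial of that integral. No Hermite polynomial identities, convolutions of Gaussian derivatives or Fourier transforms are needed.

*Key words and phrases.* Gaussian-based kernel, heat equation, kernel estimator, mean integrated squared error, normal mixture.

**1. Introduction.** Exact error formulae show how a density estimator behaves at a given sample size, where asymptotic approximations may be misleading. Fryer (1976) and Deheuvels (1977) found the MISE of the Gaussian kernel estimator for normal data. Marron and Wand (1992, Theorem 2.1) extended this to all finite normal mixtures and to the higher order kernels of Wand and Schucany (1990). Later, Hansen (2005) treated polynomial and trapezoid kernels, and Oryshchenko (2016) treated distribution functions.

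Most of the work in Marron and Wand's proof is caused by the order of the kernel. The kernel is a sum of Gaussian derivatives, and this sum is carried through every integral. Here it enters only after all the integration is done.

The idea is to regard the ordinary Gaussian estimator as a function of the variance $t$ of its kernel. Its Taylor polynomial about $t=h^2$, evaluated at $t=0$, is the higher order estimator with window width $h$. This operation is linear. It is therefore enough to find the expected inner product of the errors of two ordinary Gaussian estimators, and to take its Taylor polynomial in each of the two variances.

The ingredients are known. Raising the order of an estimator by extrapolating in the window width goes back to Schucany and Sommers (1977). Kernels involving derivatives are limiting cases of that construction; see Wand and Schucany (1990) and Jones and Foster (1993). Ascoli (2018) studies such extrapolation for Gaussian estimators, including the leading covariance term for two window widths. The heat equation for the Gaussian estimator is central to Chaudhuri and Marron (2000) and Botev, Grotowski and Kroese (2010). The contribution of this paper is to obtain the exact formula by extrapolating the error criterion itself. We have not seen this derivation elsewhere.

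The theorem is stated in Section 2. Section 3 compares the argument with the other available ones. The whole proof is in Section 4.

**2. The MISE formula for normal mixtures.** Let $\phi$ be the standard normal density, let $\phi_\sigma(x)=\sigma^{-1}\phi(x/\sigma)$, and write $\phi_\sigma^{(j)}$ for the $j$th derivative of $\phi_\sigma$. The observations $X_1,\dots,X_n$ are independent, with common density

$$
f(x)=\sum_{l=1}^k w_l\,\phi_{\sigma_l}(x-\mu_l), \tag{2.1}
$$

where $\mu_l\in\mathbb R$, $\sigma_l>0$, $w_l>0$ and $\sum_l w_l=1$. For an integer $r\ge1$, the Gaussian-based kernel of order $2r$ is

$$
K(x)=\sum_{s=0}^{r-1}\frac{(-1)^s}{2^s s!}\,\phi^{(2s)}(x). \tag{2.2}
$$

With $K_h(x)=h^{-1}K(x/h)$, the estimator and its error criterion are

$$
f_n(x;h)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad
\mathrm{MISE}(h)=E\int\{f_n(x;h)-f(x)\}^2\,dx .
$$

Put $\sigma_{ll'q}=(\sigma_l^2+\sigma_{l'}^2+qh^2)^{1/2}$, and define

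$$
\mathscr U(h;s,q)=\sum_{l=1}^k\sum_{l'=1}^k w_lw_{l'}\,h^{2s}\,\phi^{(2s)}_{\sigma_{ll'q}}(\mu_l-\mu_{l'})
$$

and

$$
\mathscr C_1(r)=\frac1{\pi^{1/2}}\sum_{s=0}^{r-1}\sum_{s'=0}^{r-1}\frac{(2s+2s')!}{2^{3s+3s'+1}\,s!\,s'!\,(s+s')!}.
$$

THEOREM 2.1 [Marron and Wand (1992)]. *Suppose that the observations are independent with density* (2.1) *and that the kernel is* (2.2). *For all $n\ge1$, $r\ge1$ and $h>0$,*

$$
\begin{aligned}
\mathrm{MISE}(h)={}&\frac{\mathscr C_1(r)}{nh}+\Bigl(1-\frac1n\Bigr)\sum_{s=0}^{r-1}\sum_{s'=0}^{r-1}\frac{(-1)^{s+s'}}{2^{s+s'}s!\,s'!}\,\mathscr U(h;s+s',2)\\
&-2\sum_{s=0}^{r-1}\frac{(-1)^s}{2^ss!}\,\mathscr U(h;s,1)+\mathscr U(h;0,0).
\end{aligned}
$$

**3. Comparison with earlier derivations.** Marron and Wand split the MISE into variance and squared bias. They calculate $K_h*f$, and evaluate in turn $\int K_h^2$, $\int(K_h*f)^2$, $\int(K_h*f)f$ and $\int f^2$. The second of these is a fourfold sum of integrals. Their calculation uses two identities imported from Aldershof, Marron, Park and Wand (1995): one for the integral of a product of Gaussian derivatives with arbitrary orders, locations and scales, and one for $\phi_\sigma^{(2j)}(0)$. Oryshchenko (2016) draws on the same source.

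Two general representations of the MISE offer other routes. Hjort (1999) writes it in terms of the density of $X_1-X_2$. To reach Theorem 2.1 from there, one must still find $K*K$ and integrate both $K$ and $K*K$ against a normal mixture. The Fourier representation [Watson and Leadbetter (1963); Tsybakov (2009), Theorem 1.4] turns these convolutions into products. That route is short, but it requires Plancherel's theorem, the transforms of $K$ and $f$, and the differentiated inversion formula to return to the functions $\mathscr U$.

On each of these routes, the integrals to be evaluated depend on $r$. In the proof below, the only integration formula is the rule that normal variances add, and $r$ does not appear until the integration is finished. The convolutions $K_h*f$ and $K*K$ are never formed. The price is one differentiation under the integral sign, a step of the same kind as is needed to establish the product identity or the differentiated inversion formula.

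The proof also accounts for the form of the theorem. Up to a factor $(2h^2)^s$, the quantities $\mathscr U(h;s,q)$ are the derivatives of one function of one variable, taken at $0$, $h^2$ and $2h^2$. The terms of $\mathscr C_1(r)$ come from the derivatives of $t^{-1/2}$.

**4. Proof.**

PROOF OF THEOREM 2.1. Index the normal density by its variance, writing $p_t(x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$. We use two elementary facts,

$$
\int p_a(x-y)\,p_b(x-z)\,dx=p_{a+b}(y-z) \tag{4.1}
$$

and

$$
\partial_t\,p_t(x)=\tfrac12\,\partial_x^2\,p_t(x). \tag{4.2}
$$

The first is the rule for adding independent normal variables. In the second, both sides equal $(x^2-t)p_t(x)/(2t^2)$. Define

$$
F_t(x)=\frac1n\sum_{i=1}^n p_t(x-X_i),\qquad v(t)=(2\pi t)^{-1/2},\qquad
\psi(t)=\sum_{l,l'}w_lw_{l'}\,p_{\sigma_l^2+\sigma_{l'}^2+t}(\mu_l-\mu_{l'}).
$$

*The Gaussian kernel.* For $a\ge0$ let $m_a(x)=\sum_l w_l\,p_{\sigma_l^2+a}(x-\mu_l)$, so that $m_0=f$. By (4.1), $E\,p_a(x-X_i)=m_a(x)$ for $a>0$, and $\int m_am_b=\psi(a+b)$ for $a,b\ge0$.

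Now let $a,b>0$. The integral $\int p_a(x-X_i)\,p_b(x-X_j)\,dx$ equals $v(a+b)$ when $i=j$, by (4.1). When $i\ne j$, independence shows that its mean is $\int m_am_b=\psi(a+b)$. Likewise $E\int F_af=\psi(a)$ and $\int f^2=\psi(0)$. These integrands are nonnegative, so $E$ and $\int$ may be interchanged. Hence

$$
E\int(F_a-f)(F_b-f)=\frac{v(a+b)}n+\Bigl(1-\frac1n\Bigr)\psi(a+b)-\psi(a)-\psi(b)+\psi(0). \tag{4.3}
$$

*Extrapolation.* For a smooth function $u$ of $t>0$, let

$$
T_t\,u(t)=\sum_{s=0}^{r-1}\frac{(-h^2)^s}{s!}\,u^{(s)}(h^2),
$$

the value at $0$ of its Taylor polynomial about $h^2$. By (4.2) and (2.2),

$$
T_t\,p_t(x)=\sum_{s=0}^{r-1}\frac{(-1)^s}{2^ss!}\,h^{2s}\phi_h^{(2s)}(x)=K_h(x).
$$

Since $T_t$ leaves constants unchanged, $T_t\{F_t(x)-f(x)\}=f_n(x;h)-f(x)$. Applying $T_aT_b$ to the left side of (4.3) therefore gives $\mathrm{MISE}(h)$.

To justify taking the derivatives inside $E\int$, note that $\partial_t^sp_t(x)$ is $p_t(x)$ times a polynomial in $x$ and $1/t$. Thus there is a constant $C$ with $|\partial_t^sp_t|\le Cp_{3h^2}$ for $s<r$ and $h^2/2\le t\le2h^2$. For $a,b$ in this range, the integrand and all the derivatives needed are dominated by $(CF_{3h^2}+f)^2$. This has finite expected integral by the calculation above.

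It remains to apply $T_aT_b$ to the right side of (4.3). For any smooth $u$,

$$
T_aT_b\,u(a+b)=\sum_{s=0}^{r-1}\sum_{s'=0}^{r-1}\frac{(-h^2)^{s+s'}}{s!\,s'!}\,u^{(s+s')}(2h^2). \tag{4.4}
$$

The power rule gives

$$
(-h^2)^j\,v^{(j)}(2h^2)=\frac{1\cdot3\cdots(2j-1)}{4^j}\,v(2h^2)=\frac{(2j)!}{2^{3j+1}\,j!\,\pi^{1/2}h}, \tag{4.5}
$$

and (4.2) gives

$$
(-h^2)^j\,\psi^{(j)}(qh^2)=\frac{(-1)^j}{2^j}\,\mathscr U(h;j,q). \tag{4.6}
$$

By (4.4) and (4.5), the first term on the right of (4.3) becomes $\mathscr C_1(r)/(nh)$. By (4.4) and (4.6) with $q=2$, the second becomes the second term of the theorem. The remaining terms become $-2T_t\psi(t)+\psi(0)$, and by (4.6) with $q=1$ and $q=0$ these are the last two terms of the theorem. □
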